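\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf Three Cones, Three Rates: Size-Independent Iteration Bounds for a
Second-Order Method of Multipliers}
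\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhu and Zhao proved that a second-order method of multipliers with a fixed penalty
parameter is locally superlinearly convergent for orthant, second-order cone and
semidefinite constraints alike. In this paper, we ask how much of this rate can be made
independent of the problem size, and find a different answer for each cone. We fix a
sufficiently large penalty parameter and consider strongly convex quadratic programs over
the cone whose Hessian is the identity plus a smoothing operator and whose solution
satisfies a margin condition. Strict complementarity is not required. The worst-case number
of iterations needed for a root-mean-square multiplier error $\eps$ is
$\log_2\log_2(1/\eps)+O(1)$ for orthants, $(\frac12+o(1))(\log_2\log_2(1/\eps))^2$ for
products of second-order cones, and $\Theta(\log(1/\eps))$ for semidefinite cones. The upper
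bounds hold from every initial point, and the lower bounds hold within any prescribed
distance of the multiplier. In the semidefinite case, the second-order update thus saves at
most a constant factor over the first-order one in the worst case, and this is already so
for the problem of projecting a matrix onto the cone.
\end{abstract}

{\small
\noindent{\bf Keywords.} second-order method of multipliers, lower bound, mesh
independence, generalized Newton method, second-order cone, semidefinite cone

\smallskip
\noindent{\bf AMS Subject Classification.} Primary 65K05, 49M15; Secondary 90C22, 90C60}

\section{Introduction}
Let $\cZ$ be a finite-dimensional real Hilbert space, and let $K\subset\cZ$ be the orthant
$\R^N_+$, a product of $N$ second-order cones, or the cone $\cS^N_+$ of positive
semidefinite matrices. Consider the conic quadratic program
\begin{equation}\label{op}
\min_{x\in\cZ}\ f(x):=\tfrac12\ip{x}{(I+R)x}-\ip bx\quad\mbox{s.t.}\quad x\in K,
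\end{equation}
where $R$ is self-adjoint and positive semidefinite. It has a unique solution $x^*$ and a
unique multiplier $\mu^*=\nabla f(x^*)$. With $\Pi$ the metric projection onto $K$ and $c>0$
a penalty parameter, its augmented Lagrangian is
\[
\cL_c(x,\mu):=f(x)+\frac1{2c}\big(\|\Pi(\mu-cx)\|^2-\|\mu\|^2\big).
\]
The \emph{method of multipliers} takes gradient steps on the dual function
$\mu\mapsto\min_x\cL_c(x,\mu)$. The \emph{second-order method of multipliers} takes
generalized Newton steps instead.

The first-order method goes back to Hestenes \cite{hestenes} and Powell \cite{powell}. Its
local linear rate is known for conic programs under increasingly weak hypotheses; see Sun et
al.\ \cite{ssz}, Hang et al.\ \cite{hms} and Wang et al.\ \cite{wdzz}. The second-order
update was studied by Buys \cite{buys} and Bertsekas \cite{bertsekas} for equality
constraints, and by Chen and Liao \cite{chenliao} for inequality constraints. Chen, Zhu and
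Zhao \cite{czz} then treated nonlinear programming (NLP), nonlinear second-order cone
programming (NLSOCP) and nonlinear semidefinite programming (NLSDP) in one framework. Under
constraint nondegeneracy and the strong second-order sufficient condition, they obtained
local superlinear convergence for each sufficiently large fixed $c$, without strict
complementarity. More recently, Feng et al.\ \cite{fdl} obtained quadratic convergence of a
corrected Newton method for NLSDP under weaker regularity conditions.

These superlinear results concern one problem at a time, and they leave open how long one
has to wait for the fast phase as $N$ grows. Statements that are uniform in the size are the
subject of mesh-independence theory \cite{abpr}. For bound constraints, the work of
Hinterm\"uller et al.\ \cite{hik}, Ulbrich \cite{ulbrich}, and Hinterm\"uller and Ulbrich
\cite{hu} has identified two relevant hypotheses. The coupling between the variables should
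be a smoothing operator, and only a small fraction of the constraints should be nearly
degenerate. We call the latter a margin condition. Iteration counts that grow under mesh
refinement, for obstacle and Signorini problems, are studied by Papadopoulos and
Hinterm\"uller \cite{ph}.

It is then natural to ask whether, under these two hypotheses, the unified theorem of
\cite{czz} can be improved to a unified size-independent rate. We show that it cannot, even
for problem \eqref{op}. Fix a sufficiently large $c$. Over all problems that satisfy the two
hypotheses with a given constant (Assumption \ref{ass}), the worst-case root-mean-square
error of the $k$-th multiplier behaves as follows (Theorem \ref{main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
cone & $\log(1/\mbox{error})$ & size-independent R-rate\\
\hline
orthant & $\Theta(2^k)$ & quadratic\\
product of second-order cones & $2^{(1+o(1))\sqrt{2k}}$ & superlinear, of no order above one\\
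semidefinite cone & $\Theta(k\log c)$ & linear\\
\hline
\end{tabular}
\end{center}
The upper bound in the first row adapts the smoothing and margin argument of
\cite{ulbrich,hu}, and serves as the baseline. The other two rows are our main contribution,
and we are not aware of published bounds of either type. We also show that long linear
phases occur in the semidefinite case for every smoothing coupling, provided that the
spectrum of $\mu^*-x^*$ fills an interval next to zero without coming too close to zero
(Theorem \ref{universal}). A different separation of the two non-polyhedral cones was found
by Chen, Ma and Sun \cite{cms}, who showed that projections onto slices of $\cS^N_+$ need not
be strongly semismooth. That effect plays no role here, since $\Pi$ is strongly semismooth
for all three cones.

The paper is arranged as follows. Section \ref{sec2} fixes the notation. Section \ref{sec3}
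states the assumption, the estimates common to the three cones, and the main theorem.
Sections \ref{sec4}, \ref{sec5} and \ref{sec6} prove its three parts. Section \ref{sec7}
illustrates them on projection problems, and Section \ref{sec8} concludes.

\section{Notation and preliminaries}\label{sec2}
\subsection{Notation}
If $K$ is an orthant or a product of second-order cones of arbitrary dimensions, we write
$z=(z_1,\ldots,z_N)$ and let $|z_j|$ be the Euclidean norm of the $j$-th block. If
$K=\cS^N_+$, we let $|z_j|$ be the modulus of the $j$-th eigenvalue of $z$. In each case
$\ip\cdot\cdot$ is the usual inner product divided by $N$, and
\[
\|z\|_1:=\frac1N\sum_j|z_j|\ \le\ \|z\|:=\Big(\frac1N\sum_j|z_j|^2\Big)^{1/2}\ \le\
\|z\|_\infty:=\max_j|z_j|.
\]
The middle norm is induced by the inner product, and the outer two are dual to each other.
A second-order cone is written as $\cQ=\{(\bar z,\dot z)\mid \dot z\ge|\bar z|\}$. The
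\emph{spectral values} of $z\in\cZ$ are, in the three cases, its entries, the numbers
$\varrho_\pm(z_j):=\dot z_j\pm|\bar z_j|$, and its eigenvalues, counted with multiplicity.

Unless they are called absolute, constants $C$ and those implied by $O(\cdot)$ may depend on
the parameters $M$, $c$ and $\delta$ below. They never depend on $N$ or on the individual
problem. Auxiliary symbols introduced in Sections \ref{sec4}--\ref{sec6} are local to their
section.

\subsection{The metric projection}
The Bouligand-subdifferential $\partial_B\Pi(v)$ is the set of limits of derivatives
$\Pi'(v^i)$ with $v^i\to v$. Each $W\in\partial_B\Pi(v)$ is self-adjoint with
$0\preceq W\preceq I$ \cite[Proposition 1]{msz}, and $Wv=\Pi(v)$ by positive homogeneity.
The map $\Pi$ is monotone, and both $\Pi$ and $2\Pi-I$ are nonexpansive. By Moreau's theorem,
$v=\Pi(v)-\Pi(-v)$ is the only representation of $v$ as a difference of two orthogonal
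elements of $K$. For product cones, $W$ is block diagonal and these facts hold in each block.

\begin{lemma}\label{basic}
For $v,w\in\cZ$ and $W\in\partial_B\Pi(v)$, one has
$\|Ww-\Pi(w)\|\le\min\{\|w\|,\|v-w\|\}$. For product cones, the same holds in each block.
\end{lemma}
\begin{proof}
Put $S:=2\Pi-I$. The vector $2(Ww-\Pi(w))$ equals both $(2W-I)w-S(w)$ and
$S(v)-S(w)-(2W-I)(v-w)$. The maps $S$ and $2W-I$ are nonexpansive and vanish at $0$.
\end{proof}

\section{The second-order method of multipliers}\label{sec3}
Algorithm \ref{alg} is \cite[Algorithm 1]{czz} written out for problem \eqref{op}. As the
subproblem is strongly convex, we do not restrict it to a ball around $x^*$.

\begin{algorithm}[ht]
\caption{The second-order method of multipliers for problem \eqref{op}.}\label{alg}
Given $c\ge1$ and $\mu^0\in\cZ$. For $k=0,1,\ldots$,
\begin{itemize}
\item[\bf 1.] let $x^{k+1}$ minimize $\cL_c(\cdot,\mu^k)$, and set $z^k:=\mu^k-cx^{k+1}$;
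\item[\bf 2.] choose $\widehat W\in\partial_B\Pi(z^k)$, and set
$V^k:=-\widehat W(I+R+c\widehat W)^{-1}\widehat W-c^{-1}(I-\widehat W)$;
\item[\bf 3.] set $\mu^{k+1}:=\mu^k-c^{-1}(V^k)^{-1}\big(\Pi(z^k)-\mu^k\big)$.
\end{itemize}
\end{algorithm}

The constraint map of \eqref{op} is the identity and $\nabla^2f\succeq I$. Hence constraint
nondegeneracy and the strong second-order sufficient condition hold, and the convergence
theorem of \cite{czz} applies to every instance. Throughout, we put
\[
w:=\mu^*-x^*,\qquad\mbox{so that}\qquad\mu^*=\Pi(w)\quad\mbox{and}\quad x^*=\Pi(-w).
\]
We fix $M\ge2$ and call a problem \emph{admissible} if it satisfies the following assumption.

\begin{assumption}\label{ass}
{\bf (i)} $\ip x{Rx}\le M\|x\|_1^2$ for all $x\in\cZ$;

\noindent{\bf (ii)} $\|w\|_\infty\le M$ and, for each $t>0$, at most $MNt$ spectral values
$\varrho$ of $w$ satisfy $0<|\varrho|\le t$.
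\end{assumption}

Part (i) is the smoothing hypothesis. It holds, for instance, when $\ip x{Rx}$ is an average
of squared measurements $\ip{a_i}x^2$ with $\|a_i\|_\infty^2\le M$. Part (ii) is the margin
condition. It allows any number of zero spectral values, so strict complementarity may fail.

Define $E:=I-(I+R)^{-1}$. By (i) we have $R\preceq MI$, and therefore
\begin{equation}\label{E}
0\preceq E\preceq\frac M{1+M}I,\qquad E\preceq R,\qquad\|Ex\|_\infty\le M\|x\|_1 .
\end{equation}
The last bound follows from the Cauchy--Schwarz inequality for the form $\ip\cdot{E\,\cdot}$.
Let $e^k:=\mu^k-\mu^*$. The next two propositions are proved in Appendices \ref{appA} and
\ref{appB}.

\begin{proposition}\label{normal}
Algorithm \ref{alg} is well defined. For each $k$ there are $v^k\in\cZ$ and
$W^k\in\partial_B\Pi(v^k)$ such that $\Pi(v^k)=\Pi(z^k)$ and, with $d^k:=\Pi(v^k)-\mu^*$,
\begin{equation}\label{nf}
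v^k+c^{-1}\Pi(v^k)=u^k:=w+c^{-1}\mu^k+Ed^k,\qquad \mu^{k+1}=W^k(w+Ee^{k+1}).
\end{equation}
\end{proposition}

By Moreau's theorem, the first equation says that $v^k$ arises from $u^k$ by shrinking its
positive spectral values:
\begin{equation}\label{uv}
\Pi(v^k)=\frac c{c+1}\Pi(u^k),\qquad\Pi(-v^k)=\Pi(-u^k).
\end{equation}
In terms of $\zeta^k:=v^k-w$ and the linearization error $r^k:=W^kw-\Pi(w)$, the equations
\eqref{nf} read
\begin{equation}\label{err}
\zeta^k+c^{-1}d^k=c^{-1}e^k+Ed^k,\qquad e^{k+1}=r^k+W^kEe^{k+1}.
\end{equation}
We measure the coupling terms by $h_k:=\|Ee^k\|_\infty+\|Ed^k\|_\infty$.

\begin{proposition}\label{common}
For every admissible problem, every $\mu^0$ and every $k\ge0$:
\begin{itemize}
\item[\rm(a)] $\|d^k\|\le\|\zeta^k\|\le(1+M)\|e^k\|/c$ and $\|e^{k+1}\|\le(1+M)\|r^k\|$;
\item[\rm(b)] if $c\ge(1+M)^4$, then $\|e^1\|\le M(1+M)$, $\|e^{k+1}\|\le c^{-1/2}\|e^k\|$,
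and $h_{k+1}\le Cc^{-k/2}$;
\item[\rm(c)] for orthants and products of second-order cones, $h_{k+1}\le C\|r^k\|_1$ and
$|\zeta_j^{k+1}|\le|r_j^k|/c+h_{k+1}$ for all $j$.
\end{itemize}
\end{proposition}

Fix $\delta\in(0,\infty]$. Let $T_{\rm NLP}(\eps)$ be the least $k$ such that
$\|e^k\|\le\eps$ for all $N$, all admissible problems over $\R^N_+$, all $\mu^0$ with
$\|e^0\|_\infty\le\delta$, and all choices in Step 2. Define $T_{\rm SOC}(\eps)$ and
$T_{\rm SDP}(\eps)$ likewise for the other two families of cones. We can now state the main
theorem.

\begin{theorem}\label{main}
For each $M\ge2$ there is $c_0$ such that the following holds for every fixed $c\ge c_0$ and
$\delta\in(0,\infty]$. As $\eps\downarrow0$, with $\ell:=\log_2\log_2(1/\eps)$,
\begin{itemize}
\item[\rm(a)] $T_{\rm NLP}(\eps)=\ell+O(1)$;
\item[\rm(b)] $T_{\rm SOC}(\eps)=\frac12\ell^2+O(\ell\log\ell)$;
\item[\rm(c)] $\frac12\log_c(1/\eps)-O(1)\le T_{\rm SDP}(\eps)\le2\log_c(1/\eps)+O(1)$.
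\end{itemize}
\end{theorem}

The three parts are Proposition \ref{nlp}, Theorems \ref{socup} and \ref{soclow}, and
Theorem \ref{sdp}. In these statements, $c$ is at least $(1+M)^4$ and at least a
sufficiently large absolute constant. For the lower bounds we may and do assume $\delta\le1$.

\begin{remark}\label{first}
The first-order update is $\mu^{k+1}=\Pi(z^k)$, whose error is $d^k$. By Proposition
\ref{common}(a), it contracts the error by a factor of at most $(1+M)/c$. If $R=0$ and
$w,e^0\in K$, the factor is exactly $1/(c+1)$ by \eqref{uv}. So the two bounds in (c) also
hold for the first-order method.
\end{remark}

\section{The NLP case}\label{sec4}
Let $K=\R^N_+$. Then $W^k$ is diagonal with entries $W_j^k\in\{0,1\}$, and $v^k_j$ has the
sign of $u_j^k$.

\begin{proposition}\label{nlp}
It holds that $T_{\rm NLP}(\eps)=\ell+O(1)$.
\end{proposition}
\begin{proof}
For $k\ge1$, \eqref{nf} gives $|u_j^k-(1+W_j^{k-1}/c)w_j|\le h_k$. If $|w_j|>h_k$, then
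$v_j^k$ has the sign of $w_j$ and $r_j^k=0$. Otherwise $|r_j^k|\le|w_j|\le h_k$. The margin
condition yields $\|r^k\|_1\le Mh_k^2$. By Proposition \ref{common}, we have
$h_{k+1}\le Ch_k^2$, $h_k\to0$ uniformly, and $\|e^{k+1}\|\le(1+M)h_k$. This proves the upper
bound.

For the lower bound, take $w_j=t_j:=j/N$, $b=-w$, $a=(1,\ldots,1)$ and $Rx=\ip axa$. This
problem is admissible, with $x^*=0$ and $E=R/2$. Start from $\mu^0=w-\delta a$, and write
$Ee^k=-\tau_ka$ and $Ed^k=-\sigma_ka$. Then $\tau_0=\delta/2$. Averaging
$e_j^{k+1}=-(1-W_j^k)t_j-W_j^k\tau_{k+1}$ over $j$ gives
\[
\tfrac12\|r^k\|_1\le\tau_{k+1}\le\|r^k\|_1\le1 .
\]
Hence $e_j^k\le-t_j\tau_k$ for all $j$ and $k$. By \eqref{uv},
\[
d_j^k=\max\big\{(e_j^k-c\sigma_k)/(c+1),\,-t_j\big\}.
\]
If $\sigma_k<0$, averaging would give $-2\sigma_k\le-\sigma_k$, which is absurd. So
$\sigma_k\ge0$ and $d_j^k\le-t_j\tau_k/(c+1)$, and averaging gives $\sigma_k\ge\tau_k/(8c)$.

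Since $u_j^k\le2t_j-\sigma_k$, we have $W_j^k=0$ whenever $t_j<s:=\tau_k/(16c)$. If
$Ns\ge4$, at least $Ns/4$ of the $t_j$ lie in $[s/2,s)$, and so
$\tau_{k+1}\ge s^2/16=\tau_k^2/A$ with $A:=(64c)^2$. For any given $k$ and all sufficiently
large $N$, it follows that $\|e^k\|\ge2\tau_k\ge(\delta/(2A))^{2^k}$.
\end{proof}

\section{The NLSOCP case}\label{sec5}
In Section \ref{sec4}, a coordinate stops contributing to $r^k$ as soon as the coupling term
is smaller than $|w_j|$. A second-order cone is curved, so a disturbed block recovers only
quadratically. Squaring $h_k$ then takes about $\log_2\log_2(1/h_k)$ iterations instead of
one, and meanwhile the coupling disturbs the blocks that lie closer to the vertex.

\subsection{Preliminaries on second-order cones}
Here $\Pi$ is the projection onto a single cone $\cQ$. Where $\bar z\ne0$, it is the sum of
those of the two maps
\[
F_\pm(z):=\tfrac12\varrho_\pm(z)\big(\pm\bar z/|\bar z|,\,1\big)
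\]
for which $\varrho_\pm(z)>0$.

\begin{lemma}\label{soclocal}
There is an absolute constant $C_0$ with the following property. Let $w\ne0$, let $s$ be the
smaller of $|\varrho_\pm(w)|$, and let $W\in\partial_B\Pi(w+\zeta)$. Then
\[
|Ww-\Pi(w)|\le C_0|\zeta|^2/|w|+s\,\mathbf 1\{s\le2|\zeta|\}.
\]
\end{lemma}
\begin{proof}
Normalize $|w|=1$ and put $v:=w+\zeta$. By Lemma \ref{basic} we may assume $|\zeta|<1/8$.
The functions $\varrho_\pm$ are $2$-Lipschitz, and the larger of $|\varrho_\pm(w)|$ is at
least $1$. If $|\bar w|\le1/4$, then $w$ and $v$ are both interior to $\cQ$ or both interior
to $-\cQ$, and the left side vanishes.

Otherwise $|\bar z|\ge1/8$ on the segment $[w,v]$, where the second derivatives of $F_\pm$
are therefore bounded by an absolute constant. Thus $F_\pm'(v)w=F_\pm(v)-F'_\pm(v)\zeta$
differs from $F_\pm(w)$ by at most an absolute multiple of $|\zeta|^2$. We have
$W=\sum_\pm\chi_\pm F'_\pm(v)$ and $\Pi(w)=\sum_\pm\chi^*_\pm F_\pm(w)$ with coefficients in
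$\{0,1\}$. If $\chi_\pm\ne\chi^*_\pm$, then $\varrho_\pm(v)\varrho_\pm(w)\le0$, so that
$|\varrho_\pm(w)|\le2|\zeta|<1$. This can happen for one sign only, and then
$|F_\pm(w)|\le s\le2|\zeta|$.
\end{proof}

For the lower bound we take $\cQ\subset\R^3$, with coordinates $[z]_1$, $[z]_2$ and
$[z]_3=\dot z$. If $\bar z\ne0$, define $\phi(z)$ and $\gamma(z)$ by
$\bar z=|\bar z|(\cos\phi,\sin\phi)$ and $\gamma=\dot z/|\bar z|$. For $v\ne0$, each element
of $\partial_B\Pi(v)$ is $0$, $I$, or
\[
W(\phi,\gamma):=\frac12\begin{pmatrix}(1+\gamma)I-\gamma nn^T&n\\ n^T&1\end{pmatrix},
\qquad n=(\cos\phi,\sin\phi)^T,
\]
with $\phi=\phi(v)$ and $\gamma=\gamma(v)\in[-1,1]$. Only the last form occurs if
$|\gamma(v)|<1$; see \cite[Lemma 5.1]{czz}. For $\bp:=(1,0,1)$, $\bq:=(0,1,0)$ and
$W=W(\phi,\gamma)$,
\begin{equation}\label{Wpq}
\begin{aligned}
2W\bp&=\big(1+\cos\phi+\gamma\sin^2\phi,\ \ (1-\gamma\cos\phi)\sin\phi,\ \ 1+\cos\phi\big),\\
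2W\bq&=\big(-\gamma\sin\phi\cos\phi,\ \ 1+\gamma\cos^2\phi,\ \ \sin\phi\big).
\end{aligned}
\end{equation}
Let $\cW$ consist of $0$, $I$, and all $W(\phi,\gamma)$ with $0\le\phi\le\pi$ and
$|\gamma|\le1$. Then
\begin{equation}\label{signs}
[W\bp]_2,\ [W\bp]_3,\ [W\bq]_2\in[0,1]\quad\mbox{and}\quad[W\bq]_3\in[0,\tfrac12],
\qquad\forall\,W\in\cW.
\end{equation}

Finally, let $u$ and $v$ be related as in \eqref{uv}. Then $\bar v$ is a positive multiple
of $\bar u$. If $|\gamma(u)|<1$, then $|\gamma(v)|<1$ and
\begin{equation}\label{gamma}
\gamma(u)-1/(2c)\le\gamma(v)\le\gamma(u).
\end{equation}
Indeed, $\gamma=\tanh(\frac12\ln|\varrho_+/\varrho_-|)$, and passing from $u$ to $v$
multiplies $\varrho_+$ by $c/(c+1)$.

\subsection{Main results}
\begin{theorem}\label{socup}
It holds that $T_{\rm SOC}(\eps)\le\frac12\ell^2+O(\ell)$.
\end{theorem}
\begin{proof}
Let $c\ge\max\{16,4C_0\}$. Suppose that $h_k\le h$ for all $k\ge k_0$, where $0<h\le1/2$ and
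$k_0\ge1$, and put $l:=\lceil\log_2\log_2(M/h)\rceil$. Blocks with $w_j=0$ have $r_j^k=0$.
Fix a block with $t:=|w_j|>0$, let $s_j$ be the smaller of $|\varrho_\pm(w_j)|$, and put
$\alpha_k:=|\zeta_j^k|$. We claim that
\begin{equation}\label{settle}
\alpha_k\le2h,\qquad\forall\,k\ge k_1:=k_0+l+1 .
\end{equation}

For $k\ge k_0$, we have $\alpha_k\le|r_j^{k-1}|/c+h$ and
$|r_j^{k-1}|\le\min\{t,\alpha_{k-1}\}$. So the bound $\alpha_k\le2h$ persists once it holds.
If \eqref{settle} fails, then $2h<\alpha_k\le2|r_j^{k-1}|/c$ for $k_0\le k\le k_1$. In
particular, $\alpha_{k_0}\le t/2$ and $\alpha_k$ decreases on this range. According to which
term in Lemma \ref{soclocal} is the larger, each of these $l+1$ steps satisfies
\[
\mbox{either}\quad\alpha_{k+1}\le\alpha_k^2/t,\qquad\mbox{or}\quad
s_j\le2\alpha_k\ \mbox{ and }\ \alpha_{k+1}\le s_j/4 .
\]
The second alternative occurs at most once. Hence $\alpha_{k_1}\le M2^{-2^l}\le h$, a
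contradiction.

For $k\ge k_1$, we now have $|r_j^k|\le2h$, hence $\|e^{k+1}\|\le2(1+M)h$, and also
\[
|r_j^k|\le\min\big\{|w_j|,\,4C_0h^2/|w_j|\big\}+s_j\mathbf1\{s_j\le4h\}.
\]
By the margin condition, the last term contributes $O(h^2)$ to $\|r^k\|_1$, and at most
$2MNt$ blocks satisfy $0<|w_j|\le t$, for any $t>0$. So the first term contributes $O(h^2)$
on the blocks with $|w_j|\le h$, and $O(h^2)$ on each dyadic range of $|w_j|$ between $h$
and $M$. Proposition \ref{common}(c) gives
\[
h_k\le Ch^2\log_2(M/h),\qquad\forall\,k\ge k_0+l+2 .
\]

Consequently, if $L$ is at least a suitable constant $L_0\ge4$, a bound $2^{-L}$ on all
remaining $h_k$ improves to $2^{-(2L-\sqrt L)}$ within $\log_2L+4$ iterations. The level
$L_0$ is reached after $O(1)$ iterations by Proposition \ref{common}(b). Let
$L_{i+1}:=2L_i-\sqrt{L_i}$. Then $L_i\ge(3/2)^iL_0$, so that
$2^{-n}L_n=L_0\prod_{i<n}(1-\frac12L_i^{-1/2})$ lies between two positive constants. Thus
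$n=\ell+O(1)$ rounds suffice, and they take $\sum_{i\le n}(i+O(1))=\frac12\ell^2+O(\ell)$
iterations.
\end{proof}

To match this bound, we need an example in which the contributions of different blocks to
the coupling term cannot cancel. This is what \eqref{signs} provides.

\begin{theorem}\label{soclow}
It holds that $T_{\rm SOC}(\eps)\ge\frac12\ell^2-O(\ell\log\ell)$.
\end{theorem}
\begin{proof}
Take $N$ copies of $\cQ\subset\R^3$, and put
\[
t_j:=j/N,\qquad w_j:=t_j\bp,\qquad b:=-w,\qquad a:=(\bq,\ldots,\bq),\qquad Rx:=\ip axa .
\]
The spectral values of $w_j$ are $0$ and $2t_j$. So the problem is admissible, with $x^*=0$
and $E=R/2$. Start from $\mu^0=w+\delta a$, and write $Ee^k=\tau_ka$ and $Ed^k=\sigma_ka$.
Then $2\tau_k$ is the average of the $[\mu_j^k]_2$, and $\|e^k\|\ge2\tau_k$. We take
$c\ge400$.

\medskip
{\bf Step 1: signs.} We show by induction that $0\le\tau_k\le1$ and
\begin{equation}\label{form}
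\mu_j^k=t_jW\bp+\tau_k\bq',
\end{equation}
where $W=W_j^{k-1}\in\cW$ and $\bq'=W\bq$ if $k\ge1$, while $W=I$ and $\bq'=2\bq$ if $k=0$.
The case $k=0$ is clear.

We have $[\Pi(u_j^k)]_2=\omega_j[u_j^k]_2$, where $\omega_j$ is $1$ if $u_j^k\in\cQ$, is
$\frac12(1+\gamma(u_j^k))$ if $u_j^k\notin\cQ\cup(-\cQ)$, and is $0$ otherwise. Let
$\bar\omega$ be the average of the $\omega_j$. Since $[u_j^k]_2=[\mu_j^k]_2/c+\sigma_k$,
averaging the second coordinates in \eqref{uv} gives
\begin{equation}\label{sigma}
\big(2(c+1)-c\bar\omega\big)\sigma_k=\frac1N\sum_j\omega_j[\mu_j^k]_2 .
\end{equation}
By \eqref{signs} and \eqref{form}, $[\mu_j^k]_2$ and $[\mu_j^k]_3$ are nonnegative. So
$0\le\sigma_k\le2\tau_k/c$, $[u_j^k]_2\ge0$ and $[u_j^k]_3\ge t_j>0$. Therefore $v_j^k\ne0$
and $W_j^k\in\cW$. The second equation in \eqref{nf} gives \eqref{form} for $k+1$, together
with $2\tau_{k+1}=\ip a{W^kw}+\tau_{k+1}\ip a{W^ka}$. It follows that $\tau_{k+1}\le1$ and
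\begin{equation}\label{tau}
\tau_{k+1}\ge\frac1{2N}\sum_jt_j[W_j^k\bp]_2,
\end{equation}
where every term is nonnegative. This closes the induction.

We also need a lower bound on $\sigma_k$. By \eqref{form}, $|u_j^k-t_j\bp|\le6/c$ for all $j$
and $k$. Consider the blocks with $t_j\ge c^{-1/2}$, which make up a fraction of at least
$1-c^{-1/2}$. As $c\to\infty$, both $u_j^k/t_j$ and $v_j^k/t_j$ tend to $\bp$ on these
blocks, uniformly in $j$, $k$, $N$ and $\delta$. Hence $\omega_j$ and $[W_j^k\bq]_2$ tend to
$1$ there. In \eqref{sigma}, the factor on the left is thus $(1+o(1))c$, and the right side
is at least $(1-o(1))\tau_k$. For $c$ above an absolute constant, we obtain
\begin{equation}\label{sigma2}
\tfrac34\tau_k\le c\sigma_k\le2\tau_k,\qquad\forall\,k\ge0 .
\end{equation}

\medskip
{\bf Step 2: slow recovery.} Put $\eta_0:=\eta:=1/(1600c)$ and $\eta_{i+1}:=\eta\eta_i^2$,
so that $\eta_i=\eta^{2^{i+1}-1}$. Let $k\ge0$, $l\ge1$ and $\theta:=\tau_k/c$, and suppose
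that $N\theta\ge64$. We claim that
\begin{equation}\label{dich}
\mbox{either}\quad\tau_{k+i}>\eta_i\theta\ \mbox{ for some }1\le i\le l,\qquad
\mbox{or}\quad\tau_{k+l+1}\ge\eta_{l+1}\theta^2 .
\end{equation}
Assume that the first alternative fails. Fix a block with $t:=t_j\in[\theta/32,\theta/16]$.
There are at least $N\theta/64$ such blocks. We prove that
\begin{equation}\label{inv}
\sin\phi(v_j^{k+i})\ge\eta_i,\qquad\tfrac1{200}\le\gamma(v_j^{k+i})\le1-\eta_i,
\qquad 0\le i\le l .
\end{equation}
For $i=0$, we have $u:=u_j^k=t(\bp+W\bp/c)+\theta\bq'+\sigma_k\bq$. By \eqref{signs} and
\eqref{sigma2},
\[
[u]_2\ge\tfrac34\theta,\qquad\tfrac1{32}\theta\le[u]_3\le2t+\tfrac12\theta\le\tfrac58\theta,
\qquad|u|\le5\theta .
\]
Thus $\sin\phi(u)\ge\frac3{20}$ and $\frac1{160}\le\gamma(u)\le\frac56$, and \eqref{inv}
follows from \eqref{gamma}.

Let \eqref{inv} hold for some $i<l$. With $W:=W_j^{k+i}$ and $\tau:=\tau_{k+i+1}$, we have
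\[
u:=u_j^{k+i+1}=t\bp+c^{-1}(tW\bp+\tau W\bq)+\sigma_{k+i+1}\bq,
\qquad\tau\le32\eta\eta_i^2t\le\frac{\eta_i^2t}{800}.
\]
Now \eqref{Wpq}, \eqref{signs} and \eqref{sigma2} give $|u-t\bp|\le2t/c$ and
\[
[u]_2\ge\frac{t\eta_i^2}{2c}\ge2t\eta_{i+1},\qquad
[u]_1-[u]_3\ge\frac1c\Big(\frac{t\eta_i^2}{400}-\tau\Big)\ge2t\eta_{i+1}.
\]
In particular $|\bar u|\le2t$, so that $\sin\phi(u)\ge\eta_{i+1}$ and
$\frac12\le\gamma(u)\le1-\eta_{i+1}$. By \eqref{gamma}, this proves \eqref{inv} for $i+1$.

For $i=l$, \eqref{inv} and \eqref{Wpq} give $[W_j^{k+l}\bp]_2\ge\eta_l^2/2$. Hence
\eqref{tau} yields
\[
\tau_{k+l+1}\ge\frac12\cdot\frac\theta{64}\cdot\frac\theta{32}\cdot\frac{\eta_l^2}2
\ge\eta_{l+1}\theta^2,
\]
which proves \eqref{dich}.

\medskip
{\bf Step 3: counting the iterations.} Put $\lambda_k:=\log_2(1/\tau_k)$. For a constant
$A=A(c)$, the alternatives in \eqref{dich} imply $\lambda_{k+i}\le\lambda_k+A2^l$ and
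$\lambda_{k+l+1}\le2\lambda_k+A2^l$, respectively. Apply \eqref{dich} repeatedly, with the
same $l$, until the index has advanced by at least $l$. This takes at most $l$ applications,
and only the last can use the second alternative. Such a round leads from $k$ to an index
$k'$ with
\[
k'\ge k+l,\qquad\lambda_{k'}\le2\lambda_k+2Al2^l .
\]
Starting from $k=0$, perform $n$ rounds, the $i$-th one with
$l_i:=\max\{1,\lfloor i-3\log_2i\rfloor\}$. Since $\sum_il_i2^{l_i-i}<\infty$, we arrive at
an index $k$ with
\[
k\ge\tfrac12n^2-O(n\log n),\qquad\lambda_k\le B2^n,
\]
where $B$ depends only on $c$ and $\delta$. The same bound on $\lambda$ holds at every index
visited. So all the applications of \eqref{dich} are legitimate if $N\ge64c\,2^{B2^n}$.

Take the largest $n$ with $B2^n\le\log_2(1/\eps)$. Then $n=\ell-O(1)$ and
$\|e^k\|\ge2\tau_k>\eps$. As the errors are nonincreasing, $T_{\rm SOC}(\eps)>k$.
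\end{proof}

\section{The NLSDP case}\label{sec6}
For $K=\cS^N_+$, no coupling is needed to carry the error from one scale to the next. The
error can pass through the eigenvectors, and it then loses only a factor of order $c$.

\subsection{Preliminaries on the semidefinite cone}
In this section, $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a
matrix, and $|\cdot|_F=\sqrt N\|\cdot\|$ is the Frobenius norm.

Near a nonsingular $v$, the map $\Pi$ is smooth. In an eigenbasis of $v$, its first and
second derivatives are given by the Daleckii--Krein formulas \cite[Section V.3]{bhatia}:
\[
(\Pi'(v)X)_{ij}=\pi_{ij}X_{ij},\qquad
(\Pi''(v)[X,Y])_{il}=\sum_j\pi_{ijl}(X_{ij}Y_{jl}+Y_{ij}X_{jl}).
\]
Here $\pi_{ij}$ and $\pi_{ijl}$ are the divided differences of $\max\{\cdot,0\}$ at the
eigenvalues. If $v$ is singular, every $W\in\partial_B\Pi(v)$ still acts by the first formula
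on the matrices $X$ that vanish on $\ker v$ \cite[Lemma 11]{pss}. If all eigenvalues of $v$
have modulus at least $\gamma>0$, then $|\pi_{ijl}|\le1/(2\gamma)$, and hence
\begin{equation}\label{second}
|\Pi''(v)[X,Y]|_F\le\gamma^{-1}|X|_F|Y|_F .
\end{equation}
Suppose now that $v$ has a simple eigenvalue $-s<0$ with unit eigenvector $y$, and that its
other eigenvalues are positive. The first formula then gives
\begin{equation}\label{ranktwo}
X-\Pi'(v)X=\rho yy^T+yg^T+gy^T,\qquad\rho=y^TXy,\qquad(\Pi(v)+sI)g=s(Xy-\rho y).
\end{equation}
Note that $g\perp y$ and $|g|\le|Xy|$.

\begin{lemma}\label{two}
For $0<\xi\le1$, let
\[
X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
B_\xi:=X-\frac\xi2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\Phi(\xi):=\frac{\xi^2(1-\xi)}{4(1+\xi^2)^{3/2}}.
\]
Then $B_\xi$ has one positive eigenvalue and one eigenvalue $-s_\xi\le-\xi/2$, and the
$(2,2)$ entry of $X-\Pi'(B_\xi)X$ is $\Phi(\xi)$.
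\end{lemma}
\begin{proof}
The eigenvalues are $(1-\xi\pm D)/2$ with $D:=\sqrt{1+\xi^2}$. The eigenvector for $-s_\xi$
is $y=(\sin\psi,\cos\psi)$ with $\sin^22\psi=\xi^2/D^2$. In \eqref{ranktwo}, we get
$\rho=\sin^2\psi$ and $g=(s_\xi/D)\sin\psi\cos\psi\,(\cos\psi,-\sin\psi)$. The $(2,2)$ entry
is therefore $(1-2s_\xi/D)\sin^2\psi\cos^2\psi=\Phi(\xi)$.
\end{proof}

We write $y_\xi$, $\rho_\xi$ and $g_\xi$ for the quantities in this proof. The derivative
$\Phi'(\xi)$ is a positive multiple of $2-3\xi-\xi^2$. We denote its zero by
$\xi_*:=(\sqrt{17}-3)/2\approx0.56$, and put $\beta:=\Phi(\xi_*)/\xi_*\approx0.04$ and
$\kappa:=1/(c+1)$.

\subsection{Main results}
The first result applies to any matrix $w$ whose spectrum contains an approximately
geometric sequence with ratio $\kappa\beta$. It does not use Assumption \ref{ass}.

\begin{theorem}\label{chain}
There are absolute constants $c_1$, $C_1\ge1$ and $\eta\in(0,\frac12)$ with the following
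property. Let $c\ge c_1$ and $R=0$, and suppose that $w$ has positive eigenvalues
$t_0,\ldots,t_m$ with
\begin{equation}\label{geo}
|t_{k+1}/(\kappa\beta t_k)-1|\le\eta,\qquad0\le k<m .
\end{equation}
Then there is $\mu^0$ such that, for $0\le k\le m$, the error $e^k$ has rank at most two and
\[
\tfrac12t_k\le\kappa|e^k|\le C_1t_k .
\]
\end{theorem}
\begin{proof}
In this proof, all implied constants are absolute and independent of $\eta$. We put
$C_1:=8/\beta$, choose $\eta$ small, and choose $c_1$ last. In particular,
$J:=[\xi_*-2\eta,\xi_*+2\eta]\subset[\frac12,1]$.

Let $p_0,\ldots,p_m$ be orthonormal eigenvectors for $t_0,\ldots,t_m$, and let $\cF$ be their
span. Define unit vectors by
\[
q_m:=p_m,\qquad q_j:=(p_j+q_{j+1})/\sqrt2\quad(j<m).
\]
Let $P_j$ be the orthogonal projector onto the orthogonal complement of $q_j$ in
${\rm span}\{p_j,\ldots,p_m\}$. Then $P_jq_0=0$ and $|P_jw|\le t_j$. Start from
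$e^0:=-\kappa^{-1}\xi_*t_0q_0q_0^T$. We prove by induction that the range of $e^k$ lies in
$\cF$ and that
\begin{itemize}
\item[(H1)] the quadratic form of $e^k$ vanishes on a hyperplane of $\cF$;
\item[(H2)] $\kappa|e^k|\le C_1t_k$;
\item[(H3)] $\xi_k:=-\kappa\,q_k^Te^kq_k/t_k\in J$;
\item[(H4)] $|P_je^k|\le81t_j$ for $k\le j\le m$.
\end{itemize}
These properties imply the theorem, and they hold for $k=0$. Assume them for some $k<m$.
Scaling $w$ and $\mu^k$ by a common factor, we may suppose that $t_k=1$. Write $\xi:=\xi_k$.

\medskip
{\bf Step 1: the negative eigenvalue.} The matrices $u^k$ and $v^k$ leave $\cF$ invariant,
and $v^k=w$ on $\cF^\perp$. On $\cF$, we have $\mu^*=w$ and $u^k=(1+1/c)U$, where
\[
U:=(w+\kappa e^k)|_{\cF}.
\]
By (H1), all eigenvalues of $U$ except the smallest are at least $t_m$. Let $-s$ be the
smallest one, with unit eigenvector $y$. By (H2), $s\le C_1$.

Split $\cF$ into ${\rm span}\{p_0,\ldots,p_{k-1}\}$ and ${\rm span}\{p_k,\ldots,p_m\}$, and
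index the blocks by $1$ and $2$. The first block is absent if $k=0$. By \eqref{geo}, (H2) and
(H4) with $j=k$,
\begin{equation}\label{blocks}
U_{11}\succeq\Big(\frac1{2\kappa\beta}-C_1\Big)I,\qquad U_{12}=O(1),\qquad
U_{22}=B+O(\kappa),
\end{equation}
where $B:=p_kp_k^T-\xi q_kq_k^T$. In the orthonormal pair $(p_k,q_{k+1})$, the matrix $B$ is
$B_\xi$, and it vanishes on the complement of this plane. We regard $y_\xi$ and $g_\xi$ as
vectors in the plane.

Testing $U$ with $y_\xi$ gives $s\ge s_\xi-O(\kappa)\ge1/5$. The first block row of
$(U+sI)y=0$ gives $y_1=O(\kappa)$, and the second then gives $(B+sI)y_2=O(\kappa)$. Apart
from $s-s_\xi$, all eigenvalues of $B+sI$ are at least $1/5$. After a choice of sign,
\begin{equation}\label{pair}
y=y_\xi+O(\kappa),\qquad s=s_\xi+O(\kappa).
\end{equation}

\medskip
{\bf Step 2: the next error.} By \eqref{uv}, the restriction of $v^k$ to $\cF$ is
nonsingular. Its positive part is $U+syy^T$, and its negative eigenvalue is $-\hat s$ with
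$\hat s:=(1+1/c)s$. Since $E=0$, we have $e^{k+1}=r^k=d^k-W^k\zeta^k$. Here $d^k$ and
$\zeta^k$ have their ranges in $\cF$, which is orthogonal to $\ker v^k$. So the range of
$e^{k+1}$ lies in $\cF$, whatever choice the algorithm makes. On $\cF$, formula
\eqref{ranktwo} with $X=w$ gives
\begin{equation}\label{next}
-e^{k+1}=\rho yy^T+yg^T+gy^T,\qquad\rho=y^Twy,\qquad
(U+syy^T+\hat sI)g=\hat s(wy-\rho y).
\end{equation}
The quadratic form of this matrix vanishes on $y^\perp$, which proves (H1) for $k+1$.

Although $w$ is large on the first block, $wy=-sy-\kappa e^ky=O(1)$. Together with
$w_{22}=p_kp_k^T+O(\kappa)$ and \eqref{pair}, this gives $\rho=\rho_\xi+O(\kappa)$ and
$g=O(1)$. By \eqref{blocks}, the first block row of the equation for $g$ gives
$g_1=O(\kappa)$. The second block row becomes
\[
(\Pi(B)+s_\xi I)g_2=s_\xi(p_kp_k^Ty_\xi-\rho_\xi y_\xi)+O(\kappa),
\]
so that $g=g_\xi+O(\kappa)$. In particular, $\rho$ and $|g|$ are at most $1+O(\kappa)$. Hence
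$\kappa|e^{k+1}|\le4\kappa\le C_1t_{k+1}$, which is (H2).

By Lemma \ref{two}, $-q_{k+1}^Te^{k+1}q_{k+1}=\Phi(\xi)+O(\kappa)$. Since $\Phi'(\xi_*)=0$,
we have $\Phi(\xi)=\beta\xi_*+O(\eta^2)$. With \eqref{geo}, this yields
\[
|\xi_{k+1}-\xi_*|\le\frac{\xi_*\eta}{1-\eta}+O(\eta^2)+O(\kappa)\le2\eta,
\]
which is (H3).

\medskip
{\bf Step 3: the smaller scales.} Let $j\ge k+1$. By (H4),
$|P_jU|\le(1+81\kappa)t_j\le2t_j$. From $y=-Uy/s$ we get $|P_jy|\le10t_j$. Since $g\perp y$,
\eqref{next} gives $g=wy-\rho y-Ug/\hat s$. Using $\rho,|g|\le2$, we obtain
$|P_jg|\le(1+20+20)t_j$. Therefore
\[
|P_je^{k+1}|\le(\rho+|g|)|P_jy|+|P_jg|\le81t_j .
\]
This is (H4), and the induction is complete.
\end{proof}

Observe that \eqref{geo} holds whenever, for some $t>0$, each $t_k$ is within relative
distance $\eta/4$ of $t(\kappa\beta)^k$.

\begin{theorem}\label{sdp}
It holds that $\frac12\log_c(1/\eps)-O(1)\le T_{\rm SDP}(\eps)\le2\log_c(1/\eps)+O(1)$.
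\end{theorem}
\begin{proof}
The upper bound follows from Proposition \ref{common}(b). For the lower bound, take the
admissible problem with $R=0$ and $-b=w={\rm Diag}(1/N,2/N,\ldots,1)$. Given $m$, put
\[
t:=\frac{\delta\kappa}{2C_1},\qquad N:=\Big\lceil\frac2{\eta t(\kappa\beta)^m}\Big\rceil,
\]
and let $t_k$ be an eigenvalue nearest to $t(\kappa\beta)^k$. Theorem \ref{chain} gives a run
with $\|e^0\|_\infty\le\delta$ and
\[
\|e^m\|\ge N^{-1/2}|e^m|\ge C^{-1}(\kappa\beta)^{3m/2}\ge C^{-1}c^{-2m},
\]
where the last inequality holds for $c$ above an absolute constant. The errors are
nonincreasing, so $T_{\rm SDP}(\eps)>m$ whenever $C^{-1}c^{-2m}>\eps$.
\end{proof}

The next result shows that the linear phase is not a peculiarity of $R=0$.

\begin{theorem}\label{universal}
There is an absolute constant $\nu>0$ with the following property. Fix $c\ge c_1$, and
consider a sequence of problems over $\cS^N_+$, $N\to\infty$, that satisfy Assumption
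\ref{ass}{\rm(i)} with the same $M$. Suppose that, for some numbers
$1\le\omega_N\le N^{o(1)}$, all eigenvalues of $w$ have modulus at least $1/(N\omega_N)$, and
every subinterval of $[0,1/M]$ of length $\omega_N/N$ contains one of them. Then, for each
fixed $m$ and all sufficiently large $N$, there is $\mu^0$ with
$\|e^0\|_\infty\le N^{-1+o(1)}$ and
\[
\|e^{k+1}\|\ge\frac\nu c\|e^k\|>0,\qquad0\le k<m .
\]
\end{theorem}
\begin{proof}
Choose eigenvalues $t_k$ within relative distance $\eta/4$ of
$4\omega_N(\kappa\beta)^{k-m}/(\eta N)$, so that $t_k=N^{-1+o(1)}$. We mark by a tilde the
run given by Theorem \ref{chain} for the problem with the same $w$ and $R=0$. We start the
actual run from the same $\mu^0$.

By Step 1 of the proof of Theorem \ref{chain}, for $k<m$ all eigenvalues of $\tilde v^k$ have
modulus at least $\gamma:=1/(5N\omega_N)$. The matrices $\tilde\zeta^k$, $\tilde d^k$ and
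$\tilde e^{k+1}$ have their ranges in $\cF$. Their Frobenius norms are at most
$N^{-1+o(1)}$, because $|\tilde d^k|_F\le|\tilde\zeta^k|_F\le|\tilde e^k|_F$ by \eqref{err}.
For a matrix $X$ of rank at most $m+1$, \eqref{E} gives
$\|EX\|\le M\|X\|_1\le M\sqrt{(m+1)/N}\,\|X\|$. Hence
\[
|E\tilde d^k|_F+|E\tilde e^{k+1}|_F\le N^{-3/2+o(1)} .
\]

Suppose inductively that $|e^k-\tilde e^k|_F\le N^{-3/2+o(1)}$, where $k<m$. Subtract the
first equations in \eqref{err} for the two runs. As $\Pi$ is monotone and nonexpansive,
\eqref{E} gives
\[
|v^k-\tilde v^k|_F\le(1+M)\big(|e^k-\tilde e^k|_F+|E\tilde d^k|_F\big)\le N^{-3/2+o(1)} .
\]
For large $N$, all eigenvalues along the segment $[\tilde v^k,v^k]$ thus have modulus at
least $\gamma/2$. On this segment, the map $v\mapsto\Pi'(v)w=\Pi(v)-\Pi'(v)(v-w)$ has the
derivative $-\Pi''(v)[\,\cdot\,,v-w]$, whose norm is at most $N^{o(1)}$ by \eqref{second}. So
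$|r^k-\tilde r^k|_F\le N^{-3/2+o(1)}$. The second equations in \eqref{err} now give
\[
|e^{k+1}-\tilde e^{k+1}|_F\le(1+M)\big(|r^k-\tilde r^k|_F+|E\tilde e^{k+1}|_F\big)
\le N^{-3/2+o(1)} .
\]
It follows that $\|e^k\|/\|\tilde e^k\|\to1$ for $k\le m$. Finally, Theorem \ref{chain} gives
$\|\tilde e^{k+1}\|/\|\tilde e^k\|\ge t_{k+1}/(2\sqrt2C_1t_k)\ge\kappa\beta/(4\sqrt2C_1)$,
and $\kappa\ge1/(2c)$.
\end{proof}

\section{An illustration}\label{sec7}
Let $R=0$, so that \eqref{op} asks for the projection of $b=-w$ onto $K$, and let $c$ be
large and fixed. Then $h_k=0$ for all $k$. For the orthant, the proof of Proposition
\ref{nlp} shows that $\mu^2=\mu^*$ from every initial point. For second-order cones with
$\|w\|_\infty\le M$, \eqref{settle} holds with $k_0=1$ and arbitrarily small $h$, so
$\ell+O(1)$ iterations suffice. The square in Theorem \ref{main}(b) therefore needs both
curvature and coupling.

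For the semidefinite cone, draw $b$ from the Gaussian orthogonal ensemble, scaled to have
the limiting spectrum $[-2,2]$. By the rigidity of its eigenvalues \cite{eyy}, with
probability tending to one, every subinterval of $[0,1]$ of length $N^{-1/2}$ contains an
eigenvalue of $w$. With $t$ as in the proof of Theorem \ref{sdp}, Theorem \ref{chain} then
applies as long as $t(\kappa\beta)^m\ge4\eta^{-1}N^{-1/2}$. So there is an initial point with
$\|e^0\|_\infty\le\delta$ from which, for
\[
\frac{\log N}{2\log((c+1)/\beta)}-O(1)
\]
iterations, the spectral norm of the error stays within constant factors of
$\delta(\beta/(c+1))^k$. This rate of about $0.04/(c+1)$ should be compared with the rate
$1/(c+1)$ of the first-order method in Remark \ref{first}.

\section{Conclusions}\label{sec8}
We have determined the size-independent iteration count of the second-order method of
multipliers, with a large fixed penalty parameter, on strongly convex quadratic programs
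that satisfy a smoothing condition and a margin condition. The count is
$\log_2\log_2(1/\eps)$ to leading order for orthants, half the square of this for
second-order cones, and of order $\log(1/\eps)$ for semidefinite cones. All these problems
satisfy the hypotheses of \cite{czz}. Hence the theorem proved there cannot be strengthened
to a size-independent order above one for NLSOCP, nor to any size-independent superlinear
rate for NLSDP, even when the two conditions are added.

The lower bounds concern Algorithm \ref{alg} with worst-case initial points, and they do not
exclude faster modifications of it. The semidefinite example satisfies strict
complementarity, whereas the second-order cone example does not. We leave open whether
Theorem \ref{soclow} holds within the strictly complementary problems, as well as the exact
constant in Theorem \ref{sdp}.

\appendix
\section{Proof of Proposition \ref{normal}}\label{appA}
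We use the classical interpretation of the second-order update as a primal-dual
linearization; cf.\ \cite{bertsekas}. Put $Q:=I+R$, write $x$ for $x^{k+1}$ and $\mu^+$ for
$\mu^{k+1}$, and drop the index $k$. Both terms of $V$ are negative semidefinite. If
$\ip y{Vy}=0$, then $\widehat Wy=0$ and $(I-\widehat W)y=0$, so $y=0$. Thus $V$ is
invertible.

Define $v:=\Pi(z)-c^{-1}\Pi(-z)$. By Moreau's theorem, $\Pi(v)=\Pi(z)$, and
\begin{equation}\label{zv}
v=c^{-1}\big(z+(c-1)\Pi(z)\big),\qquad z=cv-(c-1)\Pi(v).
\end{equation}
The optimality condition in Step 1 is $Qx-b=\Pi(v)$. Since $Qx^*-b=\mu^*$, we get
$x=x^*+(I-E)d=\Pi(v)-w-Ed$. Substituting this and \eqref{zv} into $z=\mu-cx$ gives the first
equation in \eqref{nf}.

Put $\Delta\mu:=\mu^+-\mu$, $\Delta x:=(Q+c\widehat W)^{-1}\widehat W\Delta\mu$ and
$x^+:=x+\Delta x$. Then $Q\Delta x=\widehat W(\Delta\mu-c\Delta x)$, and Step 3 reads
$\mu^+=\Pi(z)+\widehat W(\Delta\mu-c\Delta x)$. Using $\Pi(z)=Qx-b=\widehat Wz$, we obtain
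\[
\mu^+=Qx^+-b,\qquad(I-\widehat W)\mu^++c\widehat Wx^+=0 .
\]
Let $G:=(I+(c-1)\widehat W)^{-1}$ and $W:=c\widehat WG$, so that $I-W=G(I-\widehat W)$.
Multiplying the second relation by $G$ gives $\mu^+=W(\mu^+-x^+)$. The first relation gives
$\mu^+-x^+=w+E(\mu^+-\mu^*)$. This proves the second equation in \eqref{nf}.

It remains to check that $W\in\partial_B\Pi(v)$. By \eqref{zv}, the map $z\mapsto v$ is a
bi-Lipschitz bijection. If $\Pi$ is differentiable at $z'$, this map has the invertible
derivative $c^{-1}(I+(c-1)\Pi'(z'))$ there, so its inverse is differentiable at the image
$v'$. Hence $\Pi'(v')$ exists and equals $c\,\Pi'(z')(I+(c-1)\Pi'(z'))^{-1}$. Now let
$z'\to z$ with $\Pi'(z')\to\widehat W$. \qed

\section{Proof of Proposition \ref{common}}\label{appB}
Put $\theta:=M/(1+M)$. Since $\ip{\zeta^k}{d^k}\ge0$ and $\|d^k\|\le\|\zeta^k\|$, \eqref{E}
and \eqref{err} give
\[
\|\zeta^k\|\le\|\zeta^k+c^{-1}d^k\|\le c^{-1}\|e^k\|+\theta\|\zeta^k\|,\qquad
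\|e^{k+1}\|\le\|r^k\|+\theta\|e^{k+1}\| .
\]
This is (a). Part (b) follows, because $\|r^k\|\le\min\{M,\|\zeta^k\|\}$ by Lemma
\ref{basic}, and $h_k\le M(\|e^k\|+\|d^k\|)$ by \eqref{E}.

For (c), the same monotonicity argument in the $j$-th block gives
$|\zeta_j^{k+1}|\le|e_j^{k+1}|/c+|(Ed^{k+1})_j|$, while
$|e_j^{k+1}|\le|r_j^k|+|(Ee^{k+1})_j|$. This proves the second estimate. For the first, we
show that
\begin{equation}\label{smooth}
\|x-x'\|\le\|Ex\|\quad\Longrightarrow\quad\|Ex\|_\infty\le M(1+M)\|x'\|_1 .
\end{equation}
The seminorm $\|x\|_E:=\ip x{Ex}^{1/2}$ satisfies $\|x\|_E\le\sqrt\theta\|x\|$ and
$\|Ex\|\le\sqrt\theta\|x\|_E$. So the hypothesis gives $\|x\|_E\le\|x'\|_E+\theta\|x\|_E$.
Moreover, $\|x'\|_E\le\sqrt M\|x'\|_1$, and $\|Ex\|_\infty\le\sqrt M\|x\|_E$ by duality. This
proves \eqref{smooth}.

Applied to $(x,x')=(e^{k+1},r^k)$, it gives $\|Ee^{k+1}\|_\infty\le C\|r^k\|_1$, and hence
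$\|e^{k+1}\|_1\le C\|r^k\|_1$. Next, put
\[
d':=\frac c{c+1}\Big(\Pi(w+c^{-1}\mu^{k+1})-\Pi(w+c^{-1}\mu^*)\Big).
\]
Since $\Pi(w+c^{-1}\mu^*)=(1+1/c)\mu^*$, \eqref{uv} shows that
$\|d^{k+1}-d'\|\le\|Ed^{k+1}\|$. Also, $|d'_j|\le|e_j^{k+1}|$ for all $j$. So \eqref{smooth}
gives $\|Ed^{k+1}\|_\infty\le C\|r^k\|_1$, which completes the proof. \qed

\end{document}
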